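# A One-Line Converse for Error-Free Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Chan, Grant and Uduwerelle proved the following for discrete ciphers with perfect secrecy, zero decoding error and a key independent of the message. If the message has $M$ possible values, then no key and no ciphertext has probability above $1/M$, so both have entropy at least $\log M$. This note proves their theorem, equality cases included, from a single inclusion between two events. The probability bound needs no expansion of the joint distribution, no double sum and no change of source distribution, and the entropy bound needs no majorization. The same viewpoint gives short proofs of three further converses from their paper, for ciphers with minimal key consumption or minimal ciphertext entropy.

**Index Terms.** Perfect secrecy, key entropy, min-entropy, probabilistic encryption.

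## I. Introduction

In Shannon's model of a cipher [1], a sender turns a message $U$ into a public ciphertext $X$ with the help of a secret key $R$. Secrecy is perfect when $X$ is independent of $U$, and decoding is error free when $R$ and $X$ determine $U$. These two properties force $H(R)\ge H(U)$ [1], [2].

Ho, Chan, Grant and Uduwerelle [3] studied discrete ciphers in which, in addition, the key is independent of the message. Their main result [3, Theorem 1] says that, for every source distribution and even with probabilistic encryption,

$$P_X(x)\le|\mathcal U|^{-1}\quad\text{and}\quad P_R(r)\le|\mathcal U|^{-1}\qquad\text{for all }x,r, \tag{1}$$

where $\mathcal U$ is the support of $U$. It follows that $H(X)$ and $H(R)$ are at least $\log|\mathcal U|$, and the theorem also determines when equality holds.

I know of three earlier routes to (1). The proof in [3] rewrites $|\mathcal U|P_X(x)$ in nine steps, using sums of ratios of joint probabilities. It then imports a majorization inequality to reach the entropy bounds.

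A second route changes the source. Blundo, De Santis and Vaccaro [4] showed that a perfect secret sharing scheme stays perfect when the distribution of the secret is reweighted. For finite $\mathcal U$, one may therefore make $U$ uniform, check that the hypotheses and the laws of $R$ and $X$ survive, and apply the min-entropy form of Shannon's bound due to Dodis [5] (see also [6]). To my recollection, this combination already appears in [5].

The shortest route uses an observation of Cavounidis, Furlan and Georgiadis-Harris [7], made for finite alphabets and a key that may be correlated with the message. They note that $\sum_u P_{R|UX}(r\mid u,x)\le1$, because at most one term is positive. For an independent key, this gives the double count

$$
\begin{aligned}
|\mathcal U|P_R(r)&=\sum_u P_{R|U}(r\mid u)=\sum_u\sum_x P_{X|U}(x\mid u)\,P_{R|UX}(r\mid u,x)\\
&=\sum_x P_X(x)\sum_u P_{R|UX}(r\mid u,x)\le\sum_xP_X(x)=1 .
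\end{aligned}\tag{2}
$$

This note replaces the count by a comparison of two events. Fix a ciphertext $x$, and decode it with the true key whether or not it was sent. *If the message is $u$ and $x$ is sent, then $x$ decodes to $u$.* The events "$x$ is sent" and "$x$ decodes to $u$" are each independent of the message, so the first is no more likely than the second. Thus each of the $|\mathcal U|$ outcomes of decoding $x$ has probability at least $P_X(x)$, which proves the first bound in (1). The second is symmetric.

The ingredients are classical. For deterministic ciphers, Shannon [1] observed that the keys carrying $u$ to $x$ have a total probability that does not depend on $u$. The textbook proof that there are at least as many keys as messages lists all decodings of one ciphertext [8]. Decoding with a guessed key is used in [5]. The argument here is a weighted form of the textbook one, and something so short may well be folklore. The contribution is to show that it alone yields the theorem of [3] at full strength. All the theorems below are due to [3], and none of its results is used in the proofs.

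*Organization:* Section II contains the complete proof of the main theorem. Section III applies the same idea to the two extreme regimes considered in [3], with one proof deferred to Section IV.

*Notation.* Alphabets are finite or countably infinite. The supports of $U$, $R$ and $X$ are $\mathcal U$, $\mathcal R$ and $\mathcal X$. Logarithms are natural, and entropies may be infinite.

## II. Key and Ciphertext Requirements for a Single Message

**Definition 1 (EPS system [3]).** The triple $(R,U,X)$ is an *error-free perfect-secrecy* (EPS) system if

$$I(U;X)=0, \tag{3}$$

$$H(U\mid RX)=0, \tag{4}$$

$$I(U;R)=0. \tag{5}$$

Conditions (3) and (5) say that $X$ and $R$ are each independent of $U$. Condition (4) says that $U=g(R,X)$ almost surely for some decoder $g:\mathcal R\times\mathcal X\to\mathcal U$. On pairs of probability zero, $g$ is given arbitrary fixed values in $\mathcal U$. The definition is unchanged when $R$ and $X$ are exchanged.

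**Theorem 1 (Bounds on the key and the ciphertext [3, Theorem 1 and Corollary 2]).** In every EPS system, $\mathcal U$ is finite and

$$\max_{x\in\mathcal X}P_X(x)\le|\mathcal U|^{-1},\qquad \max_{r\in\mathcal R}P_R(r)\le|\mathcal U|^{-1}.$$

Moreover:

- $H(X)\ge\log|\mathcal U|$, with equality exactly when $P_X(x)=|\mathcal U|^{-1}$ for every $x\in\mathcal X$.
- $H(R)\ge\log|\mathcal U|$, with equality exactly when $P_R(r)=|\mathcal U|^{-1}$ for every $r\in\mathcal R$.
- If $P_U$ is not uniform, both $H(X)$ and $H(R)$ strictly exceed $H(U)$.

*Proof.* Fix $x\in\mathcal X$. For every $u\in\mathcal U$,

$$\boxed{\;P_X(x)=\Pr\{X=x\mid U=u\}\le\Pr\{g(R,x)=u\mid U=u\}=\Pr\{g(R,x)=u\}\;} \tag{6}$$

by (3), (4) and (5), in that order. The probabilities on the right add up to $1$ over $u$, and $P_X(x)>0$. Hence $\mathcal U$ is finite and $P_X(x)\le|\mathcal U|^{-1}$.

Now $H(X)$ is an average, with positive weights, of the numbers $\log(1/P_X(x))$, each of which is at least $\log|\mathcal U|$. So $H(X)\ge\log|\mathcal U|$, with equality exactly when all of them equal $\log|\mathcal U|$. Exchanging $X$ and $R$ gives the statements about the key.

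The last claim follows from the usual fact that $H(U)<\log|\mathcal U|$ for non-uniform $P_U$. (Average $\log t\le t-1$, which is strict for $t\ne1$, at $t=1/(|\mathcal U|P_U(U))$.) ∎

Three remarks compare this proof with the earlier ones.

1. Both (2) and the proof in [3] break a probability into masses of the triple $(R,U,X)$, exchange two sums and reassemble the result. The underlying fact is the same in (6): one key and one ciphertext cannot serve two messages. In (6), however, it takes no calculation, because it is already expressed by $g(R,x)$ being a random variable.

2. Unlike the reweighting route, the proof builds no second cipher system and uses no earlier form of Shannon's bound. Finiteness of $\mathcal U$ comes out as a conclusion, whereas a uniform source requires it in advance.

3. No individual key value occurs in (6). The bounds on a discrete ciphertext therefore hold verbatim for a key in any measurable space, provided that the decoder is measurable.

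Line (6) spends one step on each hypothesis, and none of the three can be dropped.

**Example 1.** Let $U$ be a bit with $P_U(0)=2/3$, and let $c$ be a constant. The choices $(R,X)=(c,U)$, $(c,c)$ and $(U,c)$ violate only (3), only (4) and only (5), respectively. In each case $\max_xP_X(x)\ge2/3>|\mathcal U|^{-1}$.

## III. The Two Extreme Regimes

In [3], key consumption is measured by $I(R;UX)$ and transmission cost by $H(X)$. At either extreme, the law of $g(R,x)$ can be identified exactly. Nothing in this section or the next is needed for Theorem 1.

### A. Least key consumption

Minimal key consumption in the sense of [3] means $I(X;R)=0$. Under this assumption, for all $x\in\mathcal X$ and $u\in\mathcal U$,

$$\Pr\{g(R,x)=u\}=\Pr\{g(R,x)=u\mid X=x\}=\Pr\{U=u\mid X=x\}=P_U(u). \tag{7}$$

The three steps use the independence of $R$ and $X$, then (4), then (3). By symmetry, for all $r\in\mathcal R$ and $u\in\mathcal U$,

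$$\Pr\{g(r,X)=u\}=P_U(u). \tag{8}$$

**Theorem 2 (Bound by the rarest message [3, Theorem 11]).** In an EPS system with $I(X;R)=0$, both $\max_xP_X(x)$ and $\max_rP_R(r)$ are at most $\min_{u\in\mathcal U}P_U(u)$.

*Proof.* Substitute (7) into (6), and then exchange $X$ and $R$. ∎

The next result has a section to itself in [3]. When both supports are finite, the argument there repeatedly removes dependent rows and columns from a decoding matrix. The case of one finite support is stated to be similar. Section IV treats both cases at once, without modifying the cipher.

**Theorem 3 (Rationality [3, Theorem 9]).** In an EPS system with $I(X;R)=0$, if at least one of $\mathcal R$ and $\mathcal X$ is finite, then $P_U(u)$ is rational for every $u$.

### B. Least ciphertext entropy

**Theorem 4 (Encryption is deterministic [3, Theorem 14]).** An EPS system with $H(X)=\log|\mathcal U|$ has $H(X\mid RU)=0$ and $I(R;UX)=\log|\mathcal U|$.

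*Proof.* By Theorem 1, $P_X(x)=|\mathcal U|^{-1}$ on $\mathcal X$. Both ends of (6) then sum to $1$ over $u$, so (6) is an equality for every $x$ and $u$. Given $U=u$, the events $\{X=x\}$ and $\{g(R,x)=u\}$ therefore coincide up to a null set. Thus $X$ is almost surely the only $x\in\mathcal X$ with $g(R,x)=U$, and $H(X\mid RU)=0$. Finally, by (3) and (5),

$$I(R;UX)=I(R;U)+H(X\mid U)-H(X\mid RU)=H(X)=\log|\mathcal U|. \qquad ∎$$

## IV. Proof of Theorem 3

The proof uses a $\mathbb Q$-linear functional. This device is borrowed from the standard proof of Dehn's theorem on tiling a rectangle by squares; see [9].

By symmetry, suppose that $\mathcal R$ is finite. Fix $u\in\mathcal U$, and put $p=P_U(u)$ and $G(r,x)=\mathbf 1\{g(r,x)=u\}$. Equations (7) and (8) read

$$\sum_rG(r,x)P_R(r)=p\quad(x\in\mathcal X),\qquad \sum_xG(r,x)P_X(x)=p\quad(r\in\mathcal R). \tag{9}$$

Let $W\subset\mathbb R$ be the span over $\mathbb Q$ of the finitely many numbers $P_R(r)$. It contains $1$ and $p$. By extending $\{1\}$ to a basis of $W$, choose a $\mathbb Q$-linear map $\varphi:W\to\mathbb Q$ with $\varphi(1)=1$, and set $q_r=\varphi(P_R(r))$.

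Then $\sum_rq_r=1$. Applying $\varphi$ to the first equation in (9) gives $\sum_rG(r,x)q_r=\varphi(p)$ for every $x$. Average this over $x$ and use the second equation in (9):

$$\varphi(p)=\sum_rq_r\sum_xG(r,x)P_X(x)=p\sum_rq_r=p.$$

The sums may be exchanged because $\mathcal R$ is finite. Hence $p=\varphi(p)$ is rational. ∎

## V. Conclusion

In an EPS system, a fixed ciphertext $x$ decodes under the random key to every message with probability at least $P_X(x)$. This statement has a one-line proof. It gives the main theorem of [3], including the equality cases and the impossibility of an infinite message support. The decoded value has the law of the source when $I(X;R)=0$, and is uniform when $H(X)=\log|\mathcal U|$. These two facts lead to Theorems 2–4. The tradeoff between the two regimes, left open in [3], is not addressed here.

## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, pp. 656–715, 1949.

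[2] J. L. Massey, "Contemporary cryptology: An introduction," in *Contemporary Cryptology*, G. J. Simmons, Ed. IEEE Press, 1992.

[3] S.-W. Ho, T. H. Chan, A. Grant and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860, 2012.

[4] C. Blundo, A. De Santis and U. Vaccaro, "On secret sharing schemes," *Inform. Process. Lett.*, vol. 65, pp. 25–32, 1998.

[5] Y. Dodis, "Shannon impossibility, revisited," in *Proc. ICITS 2012*, LNCS 7412, pp. 100–110.

[6] M. Iwamoto and J. Shikata, "Secret sharing schemes based on min-entropies," arXiv:1401.5896, 2014.

[7] C. Cavounidis, M. Furlan and A. Georgiadis-Harris, "If you know you know," arXiv:2506.12416, 2025.

[8] J. Katz and Y. Lindell, *Introduction to Modern Cryptography*, 2nd ed. CRC Press, 2014, ch. 2.

[9] J. Matoušek, *Thirty-three Miniatures: Mathematical and Algorithmic Applications of Linear Algebra*. Amer. Math. Soc., 2010.
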